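\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\newcommand{\dl}{d_{\mathrm{l}}}
\newcommand{\du}{d_{\mathrm{u}}}
\newcommand{\Dl}{D_{\mathrm{l}}}
\newcommand{\Du}{D_{\mathrm{u}}}
\newcommand{\Ragg}{\mathcal{R}_{\mathrm{agg}}}
\newcommand{\Rtrue}{\mathcal{R}^{*}_{\mathrm{agg}}}
\newcommand{\Eagg}{\mathcal{E}_{\mathrm{agg}}}
\newcommand{\Pagg}{\mathcal{P}_{\mathrm{agg}}}

\begin{document}

\title{Consistent Dispersions for Distributed Energy Resources: A Short Proof by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fleet of storage devices is often scheduled as one battery whose limits are the sums of the individual limits. Appino, Hagenmeyer and Faulwasser proved that, for lossless devices satisfying two assumptions on their limits, this model is exact for one time step if the stored energy is divided so as to minimize a certain piecewise linear cost. We give a short proof of their theorem under the same assumptions. One of the assumptions arranges four energy vectors in increasing order, and a point on the polygonal line through them minimizes both terms of the cost at once. This replaces the case analysis and the exchange argument of the original proof. It also yields a minimizer in closed form and a description of all minimizers. We close with an example showing that the assumptions do not imply exactness over several time steps.
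\end{abstract}

\section{Introduction}
\label{sec:intro}

An operator of many Distributed Energy Resources (DERs) usually commits only to their total power. It is therefore convenient to plan with a single fictitious battery, obtained by adding up the power limits and the energy limits of the devices. This battery can promise more than the fleet can deliver. For instance, the power rating of an empty device is counted although the device cannot discharge.

Several lines of work address this gap. The set of deliverable power profiles has been approximated from outside \cite{Barot} and from inside \cite{Mueller,Ozturk}. Exact descriptions are available for fleets that only discharge or only charge \cite{Evans,Angeli} and, through generalized polymatroids, for lossless devices with time-varying limits \cite{Mukhi}. Appino, Hagenmeyer and Faulwasser \cite{AHF} instead keep the summed limits and choose how the stored energy is divided among the devices; see also the related dissertation \cite{Thesis}. They call a division a \emph{consistent dispersion} if, starting from it, the fleet reaches in one step exactly the total energies that the single battery reaches. Their main theorem states that, under two assumptions on each device, every minimizer of a certain cost is consistent.

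The proof in \cite{AHF}, which is the only one known to us, distinguishes four cases in two lemmata and relies on transferring a small amount of energy between devices.\footnote{All numbering of and comments on \cite{AHF} refer to its arXiv version. We have not compared the text of the journal version or of \cite{Thesis}.} This suggests a question: \emph{Can one write down a single dispersion that settles all cases together?}

We show that one can. Under the two assumptions of \cite{AHF}, restated below, this note contributes the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{AHF} in full, using only linear interpolation and the subadditivity of $t\mapsto\max\{t,0\}$.
\item From the same argument we obtain the converse implication, a formula for a consistent dispersion, and the existence statement \cite[Theorem~2]{AHF}.
\item We show by example that a further conclusion drawn in \cite{AHF}, namely that every aggregated schedule can be tracked from a consistent initial state, does not hold in general.
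\end{itemize}

Section~\ref{sec:model} recalls the models and Section~\ref{sec:cons} the notion of consistency. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:disc} compares the two proofs and gives the example, and Section~\ref{sec:concl} concludes.

\section{Individual and Aggregated Models}
\label{sec:model}

The models, assumptions and definitions are those of \cite{AHF}. No result of that paper is used in our proofs.

\subsection{Energy-Constrained Devices}

Let $\mathcal{N}=\{1,\dots,N\}$ index the devices, let $\mathcal{K}=\{0,\dots,K-1\}$ index the time steps, and let $\delta>0$ be the length of a step. The energy $e_j$ and the power $p_j$ of device $j$ obey
\[
e_j(k+1)=e_j(k)+\delta p_j(k).
\]
They are confined to non-empty compact intervals,
\begin{align*}
p_j(k)&\in\mathcal{P}_j(k)=[\lo{p}_j(k),\hi{p}_j(k)],\\
e_j(k)&\in\mathcal{E}_j(k)=[\lo{e}_j(k),\hi{e}_j(k)].
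\end{align*}

Bold letters denote vectors indexed by $\mathcal{N}$, and inequalities between vectors are componentwise. We call $\bv{x}$ and $\bv{y}$ \emph{comparable} if $\bv{x}\le\bv{y}$ or $\bv{x}\ge\bv{y}$. We write $[\bv{u},\bv{v}]$ for the box $\{\bv{x}:\bv{u}\le\bv{x}\le\bv{v}\}$, and we put $s(\bv{x})=\sum_j x_j$ and $t^+=\max\{t,0\}$.

\subsection{The Aggregated Battery}

The aggregated model has the dynamics $E(k+1)=E(k)+\delta P(k)$ and the constraints
\begin{align*}
P(k)&\in\Pagg(k)=[s(\lo{\bv{p}}(k)),\,s(\hi{\bv{p}}(k))],\\
E(k)&\in\Eagg(k)=[s(\lo{\bv{e}}(k)),\,s(\hi{\bv{e}}(k))].
\end{align*}
The \emph{feasible dispersions} of a total energy $E$ at time $k$ form the set
\[
\mathcal{E}(k,E)=\{\bv{e}\in[\lo{\bv{e}}(k),\hi{\bv{e}}(k)] : s(\bv{e})=E\}.
\]
This set is empty unless $E\in\Eagg(k)$.

\section{Reachable Energies and Consistency}
\label{sec:cons}

Fix $k\in\mathcal{K}$ and $E\in\Eagg(k)$. We drop the argument $k$ from the power limits and write $\Pagg(k)=[\lo{P},\hi{P}]$. Starting from $\bv{e}\in\mathcal{E}(k,E)$, the admissible next states of device $j$ are
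\begin{equation}\label{eq:Rj}
\mathcal{R}_j(e_j)=\mathcal{E}_j(k+1)\cap\bigl(e_j+\delta\mathcal{P}_j(k)\bigr).
\end{equation}

\begin{ass}\label{ass:1}
For all $j\in\mathcal{N}$, $k\in\mathcal{K}$ and $e_j\in\mathcal{E}_j(k)$, the set \eqref{eq:Rj} is non-empty.
\end{ass}

The total energies reachable in one step by the fleet and by the aggregated battery are, respectively,
\begin{align*}
\Rtrue(\bv{e})&=\mathcal{R}_1(e_1)\oplus\dots\oplus\mathcal{R}_N(e_N),\\
\Ragg(E)&=\Eagg(k+1)\cap\bigl(E+\delta\Pagg(k)\bigr),
\end{align*}
where $\oplus$ is the Minkowski sum.

\begin{defi}[Consistent dispersion]
A vector $\bv{e}\in\mathcal{E}(k,E)$ is a \emph{consistent dispersion} of $E$ if $\Rtrue(\bv{e})=\Ragg(E)$.
\end{defi}

\section{Existence and Construction of Consistent Dispersions}
\label{sec:main}

The second assumption asks that each device have a state from which its whole power range is usable, and that each admissible next state be reachable from some admissible state.

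\begin{ass}\label{ass:2}
For all $j\in\mathcal{N}$ and $k\in\mathcal{K}$,
\begin{subequations}
\begin{gather}
x_j+\delta\mathcal{P}_j(k)\subseteq\mathcal{E}_j(k+1)\ \text{ for some } x_j\in\mathcal{E}_j(k),\label{eq:A2a}\\
\mathcal{E}_j(k+1)\subseteq\mathcal{E}_j(k)\oplus\delta\mathcal{P}_j(k).\label{eq:A2b}
\end{gather}
\end{subequations}
\end{ass}

Define the threshold vectors
\[
\bv{a}=\lo{\bv{e}}(k+1)-\delta\lo{\bv{p}},\qquad
\bv{b}=\hi{\bv{e}}(k+1)-\delta\hi{\bv{p}}.
\]
The two cost terms of \cite[Eq.~(29)]{AHF} are
\begin{align*}
\dl(\bv{e})&=\sum_j\bigl(\max\{e_j+\delta\lo{p}_j,\,\lo{e}_j(k+1)\}-e_j-\delta\lo{p}_j\bigr)\\
&=\sum_j(a_j-e_j)^+,\\
\du(\bv{e})&=\sum_j\bigl(e_j+\delta\hi{p}_j-\min\{e_j+\delta\hi{p}_j,\,\hi{e}_j(k+1)\}\bigr)\\
&=\sum_j(e_j-b_j)^+.
\end{align*}

\begin{thm}[Minimizers are consistent; Theorem~1 of \cite{AHF}]\label{thm:1}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $k\in\mathcal{K}$ and $E\in\Eagg(k)$. Then every minimizer of $\dl+\du$ over $\mathcal{E}(k,E)$ is a consistent dispersion of $E$.
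\end{thm}

The proof also shows that the minimization need not be carried out numerically.

\begin{thm}[Explicit consistent dispersions]\label{thm:2}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $k\in\mathcal{K}$ and $E\in\Eagg(k)$.
\begin{itemize}
\item[(i)] The list $\lo{\bv{e}}(k),\bv{a},\bv{b},\hi{\bv{e}}(k)$ has consecutive members $\bv{u},\bv{v}$ with $s(\bv{u})\le E\le s(\bv{v})$, and
\begin{equation}\label{eq:z}
\bv{z}=\bv{u}+\frac{E-s(\bv{u})}{s(\bv{v})-s(\bv{u})}\,(\bv{v}-\bv{u})
\end{equation}
is a consistent dispersion of $E$. Here $\bv{z}=\bv{u}$ if the denominator vanishes.
\item[(ii)] The consistent dispersions of $E$ are exactly the minimizers of $\dl+\du$ over $\mathcal{E}(k,E)$. They are the vectors with sum $E$ in
\begin{equation}\label{eq:boxes}
[\lo{\bv{e}}(k),\bv{a}]\;\cup\;[\bv{a},\bv{b}]\;\cup\;[\bv{b},\hi{\bv{e}}(k)].
\end{equation}
\end{itemize}
\end{thm}

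Part (i) contains \cite[Theorem~2]{AHF}, which asserts that $E(k+1)\in\Eagg(k+1)$ has a consistent dispersion whenever $\bv{e}(k)$ is consistent. Indeed, that assertion involves the limits at time $k+2$ and thus presupposes $k+1\in\mathcal{K}$, so we may apply (i) at time $k+1$. The hypothesis on $\bv{e}(k)$ is not needed.

\subsection{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\bv{e}\in\mathcal{E}(k,E)$. Intersecting the intervals in \eqref{eq:Rj} gives
\[
\mathcal{R}_j(e_j)=e_j+\bigl[\delta\lo{p}_j+(a_j-e_j)^+,\ \delta\hi{p}_j-(e_j-b_j)^+\bigr].
\]
These intervals are non-empty by Assumption~\ref{ass:1}, so they add endpoint by endpoint. The same intersection formula applies to the aggregated battery. With $\Dl=(s(\bv{a})-E)^+$ and $\Du=(E-s(\bv{b}))^+$ we get
\begin{equation}\label{eq:ends}
\begin{aligned}
\Rtrue(\bv{e})&=E+\bigl[\delta\lo{P}+\dl(\bv{e}),\ \delta\hi{P}-\du(\bv{e})\bigr],\\
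\Ragg(E)&=E+\bigl[\delta\lo{P}+\Dl,\ \delta\hi{P}-\Du\bigr].
\end{aligned}
\end{equation}
For real numbers $t_j$ we have $\sum_j t_j^+\ge(\sum_j t_j)^+$, with equality exactly when all $t_j\ge0$ or all $t_j\le0$. Hence
\begin{equation}\label{eq:lower}
\dl(\bv{e})\ge\Dl,\qquad \du(\bv{e})\ge\Du,
\end{equation}
and both are equalities exactly when $\bv{e}$ is comparable with $\bv{a}$ and with $\bv{b}$.

In terms of endpoints, \eqref{eq:A2a} reads $a_j\le x_j\le b_j$, while \eqref{eq:A2b} reads $\lo{e}_j(k)\le a_j$ and $b_j\le\hi{e}_j(k)$. Thus
\begin{equation}\label{eq:chain}
\lo{\bv{e}}(k)\le\bv{a}\le\bv{b}\le\hi{\bv{e}}(k).
\end{equation}
Join these four points, in order, by line segments. Along this path $s$ runs continuously through all of $\Eagg(k)$, so some point $\bv{z}$ of the path has $s(\bv{z})=E$. By \eqref{eq:chain}, $\bv{z}$ lies in $\mathcal{E}(k,E)$ and is comparable with $\bv{a}$ and with $\bv{b}$. If $\bv{e}$ is a minimizer, it follows that
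\[
\dl(\bv{e})+\du(\bv{e})\le\dl(\bv{z})+\du(\bv{z})=\Dl+\Du.
\]
So both inequalities in \eqref{eq:lower} are equalities, and the two intervals in \eqref{eq:ends} coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By \eqref{eq:chain}, a pair $\bv{u},\bv{v}$ as in (i) exists, and \eqref{eq:z} is a point of the path with sum $E$. Its cost is $\Dl+\Du$, which is the minimum by \eqref{eq:lower}. Theorem~\ref{thm:1} now gives (i).

Since $\Rtrue(\bv{e})$ is non-empty, \eqref{eq:ends} shows that $\bv{e}\in\mathcal{E}(k,E)$ is consistent exactly when both inequalities in \eqref{eq:lower} are equalities. This is equivalent to $\bv{e}$ having the minimum cost $\Dl+\Du$. It is also equivalent to $\bv{e}$ being comparable with $\bv{a}$ and with $\bv{b}$. As $\bv{a}\le\bv{b}$, the latter means that $\bv{e}\le\bv{a}$, or $\bv{a}\le\bv{e}\le\bv{b}$, or $\bv{b}\le\bv{e}$. This gives \eqref{eq:boxes}.
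\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Relation to the Original Proof}

Several ingredients above are due to \cite{AHF}. The inequalities \eqref{eq:lower} restate its Eq.~(24). The thresholds $a_j$ and $b_j$, and the scalar inequalities $\lo{e}_j(k)\le a_j\le b_j$, occur in the proofs of its Lemmata~2 and~3.

The difference lies in how minimality is used. The original proof examines an unknown minimizer. It treats each endpoint of $\Ragg(E)$ according to whether the power limit or the energy limit determines it. In the second case it partitions the devices, transfers energy between two of them, and verifies that the transfer is feasible, lowers one cost term and does not raise the other. A separate compactness argument then provides a minimizer.

Here the inequalities are read as one chain of vectors \eqref{eq:chain}, which supplies a point attaining both bounds in \eqref{eq:lower}. A single comparison with this point replaces the two lemmata and the compactness argument. The point itself is computed from \eqref{eq:z} in $O(N)$ arithmetic operations.

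\subsection{Tracking over Several Steps}

Theorems~\ref{thm:1} and~\ref{thm:2}, like their counterparts in \cite{AHF}, do not say that a consistent dispersion of $E(k+1)$ is \emph{reachable} from $\bv{e}(k)$. After its Theorem~2, \cite{AHF} nevertheless infers that every feasible aggregated schedule can be tracked from a consistent initial state. It is well known that summed limits give only an outer approximation in general, cf.\ \cite{Barot,Mukhi}. The next example shows that Assumptions~\ref{ass:1} and~\ref{ass:2} do not remove this obstacle.

\begin{example}[A schedule that cannot be tracked]
Let $N=2$, $K=3$ and $\delta=1$, with the constant limits
\[
\mathcal{P}_1=\mathcal{P}_2=[-1,1],\quad \mathcal{E}_1=[0,2],\quad \mathcal{E}_2=[0,6].
\]
Assumption~\ref{ass:1} and \eqref{eq:A2b} hold because zero power is allowed, and \eqref{eq:A2a} holds with $x_1=x_2=1$. We have $\bv{a}=(1,1)$ and $\bv{b}=(1,5)$, so $\bv{e}(0)=(1,5)$ is consistent by Theorem~\ref{thm:2}.

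The schedule $P(0)=P(1)=P(2)=-2$ produces the total energies $6,4,2,0$ and is feasible for the aggregated battery. It forces $p_1(k)=p_2(k)=-1$ at every step. Device~1 would then release three units of energy, while its capacity is two. Hence the schedule cannot be tracked from $\bv{e}(0)$, or from any other feasible initial state. Consistency is lost in the first step: the fleet must move to $(0,4)$, whereas by \eqref{eq:boxes} the only consistent dispersion of $E(1)=4$ is $(1,3)$.

For the cost $\sum_k(P(k)+2)^2$, the aggregated problem has optimal value zero, while every trajectory of the fleet has positive cost. So the aggregation does not preserve optimality here.
\end{example}

Guarantees over a whole horizon therefore need a richer aggregated model, as in \cite{Mukhi}, or additional hypotheses. For instance, the guarantee of \cite{Elsaadany} uses, among other conditions, a common power-to-energy ratio and tightened aggregated limits.

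\section{Conclusion}
\label{sec:concl}

Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the consistency theorem of Appino, Hagenmeyer and Faulwasser follows by comparing a minimizer with one point of an increasing polygonal line. The same point is a consistent dispersion in closed form, and the consistent dispersions are precisely the vectors with the prescribed sum in three explicit boxes. These are statements about one time step. Exact tracking of entire schedules does not follow from the two assumptions alone.

\end{document}
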